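# When Do Debts Suffice? Meeting Click-Through Targets Without Knowing How Customers Choose

Claude

*Autonomous unpublished manuscript*

The debt-weighted offer-set (DWO) policy of Li et al. (2023) steers online ads toward their click-through targets by solving, for every customer, an assortment problem under a known choice model. We ask when that model can be dispensed with. We study the *lag-ranked offer-set* (LRO) policy, which displays the ads that are behind schedule, most delayed first, and uses no other information. We assume that each customer clicks at most one ad, under a regular choice model in which every added ad brings additional clicks, and we determine exactly when LRO attains every feasible target. With unlimited slots, it does so if and only if customers follow a Markov chain choice model. With $K$ slots, it does so if and only if two indifference conditions hold. It does so under all matroid constraints if and only if customers follow an attraction model, such as the multinomial logit (MNL) model. In each positive case, the expected shortfall after $t$ customers is $\mathcal O(\sqrt t)$. Under Markov chain choice with unlimited slots, a coupling further shows that LRO always collects at least as many clicks as any policy that displays only ads behind schedule, including DWO. On a family of MNL instances, the expected shortfall of DWO exceeds that of LRO by an unbounded factor.

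*Key words*: Online Advertising Platform, Assortment Optimization, Markov Chain Choice Model, Debt-Based Policies

## 1. Introduction

An advertiser on an e-commerce platform buys clicks and expects them to arrive evenly over its campaign. The platform controls only which ads each customer sees, and ads shown together compete for attention. Li et al. (2023) address this problem, with budgets and a fairness objective, in two stages. The first stage computes a click-through target for each ad and customer type. The second records the *debts*, the amounts by which clicks trail their targets, and displays the offer-set with the largest debt-weighted expected number of clicks. This DWO policy attains every feasible target, but it consults the choice model at every arrival.

A platform that distrusts its choice model has an obvious alternative: withhold the ads that are on schedule and give the slots to those furthest behind. Cannibalization casts doubt on this rule. A slightly delayed ad can take clicks from a badly delayed one, and it would seem that only a choice model can tell which ads to keep apart. This leads to our research question:

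> *For which choice models can a platform attain every feasible click-through target simply by ranking its ads by how far behind schedule they are?*

### 1.1. Main Contributions

We call LRO *universal* if it attains every feasible target. All our results assume at most one click per customer and a strict form of regularity (Assumption 1).

**A necessary and sufficient condition.** For any number of slots, we characterize universality by two indifference conditions on the choice probabilities (Theorem 1). If they hold, every feasible target has expected shortfall $\mathcal O(\sqrt t)$. If they fail, some feasible target has linear shortfall.

**Characterizations of two choice models.** With unlimited slots, LRO is universal exactly for Markov chain choice models (Theorem 2). It is universal under all matroid constraints exactly for attraction models (Theorem 3). The latter class contains the MNL, independent-demand, and generalized attraction models, the three families for which Li et al. (2023) give compact first-stage programs.

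**Improvement over DWO.** Under Markov chain choice with unlimited slots, LRO maximizes total clicks path by path among policies that display only ads in debt (Theorem 4). On symmetric MNL instances with $n\ge2$ ads of attractiveness $v\ge1$, the expected shortfall of DWO is asymptotically at least $\sqrt{nv}/8$ times that of LRO (Proposition 1).

Section 2 reviews the literature, and Section 3 presents the model. Section 4 gives the characterizations, Section 5 compares LRO with DWO, and Section 6 concludes. Proofs appear in the appendices. We compare vectors coordinatewise and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ as $S+i$ and $S-i$.

## 2. Literature Review

Our work draws on three streams: (a) debt-based resource allocation, (b) scheduling without knowledge of service rates, and (c) Markov chain choice.

Debt-based policies meet individual service targets in resource pooling (Zhong et al. 2017, Jiang et al. 2023) and are relatives of max-weight scheduling (Tassiulas and Ephremides 1992). Li et al. (2023) extend them to customer choice, and we adopt their framework. Unknown click rates can also be estimated by experimentation (e.g., Agrawal and Devanur 2014). The policy we study estimates nothing.

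Ranking by debt is a familiar idea in scheduling. Hou et al. (2009) prove that it is optimal for a single unreliable channel, which is the analog of our one-slot case. Dimakis and Walrand (2006) give the *local pooling* condition for longest-queue-first scheduling. Closest to our work, Du and de Veciana (2016) show that weighted largest-deficit-first policies are optimal under a monotonicity assumption and *subset payoff equivalence*. The latter requires the payoffs of each top-priority group to lie on a hyperplane in that group's own coordinates. It already fails for MNL with unequal weights and $2\le K<n$ slots, because the top ad's click rate depends on its companions. Our conditions allow this interference and are also necessary. With unlimited slots, our debts resemble the coupled queues of Borst et al. (2008), whose stability region is described through stationary distributions of subsystems.

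Blanchet et al. (2016) introduce the Markov chain choice model, and Feldman and Topaloglu (2017) describe its achievable sales by linear constraints. Zhang et al. (2026) decompose the customer's path to obtain the identity that gives our condition (A) for this model, and use it to meet static targets with model-dependent thinning probabilities. Sun and Udwani (2026) use couplings to prove that sales under stockouts are submodular. To our knowledge, the converse statements and the guarantees for a model-free dynamic policy are new.

Our proofs borrow the smoothed maximum of Nesterov (2005) and a virtual clock in the spirit of Golestani (1994). Theorem 4 uses the stack construction of Diaconis and Fulton (1991) and the least action principle (see Bond and Levine 2016).

## 3. Model

### 3.1. Model Setup

**Customers and clicks.** There are $n$ ads, $\mathcal N=\{1,\dots,n\}$. Given an offer-set $S$, a customer clicks ad $i\in S$ with probability $\phi_i(S)$ and clicks nothing with probability $\phi_0(S)$, independently of the past. We write $\phi(S)\in\mathbb R^n$ for the vector of click probabilities, which is zero outside $S$. We consider one customer type until Section 5.2.

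**Assumption 1.** *For all $S\subseteq\mathcal N$ and $i\in S\cup\{0\}$, we have $\phi_i(S)>0$. For $k\notin S$, we have $\phi_i(S+k)\le\phi_i(S)$ for all $i\in S$, and $\phi_0(S+k)<\phi_0(S)$.*

The MNL model and its finite mixtures satisfy this assumption. Let $\underline\phi>0$ be the smallest of the probabilities $\phi_i(S)$ with $i\in S\cup\{0\}$.

**Offer-sets and targets.** The family $\mathfrak S$ of feasible offer-sets consists of the independent sets of a matroid and contains all singletons. The main case is a limit of $K$ slots, $\mathfrak S_K=\{S:|S|\le K\}$, where $1\le K\le n$. The feasible targets are

$$\mathcal A=\big\{\alpha\ge0:\ \alpha\le x\text{ for some }x\in\operatorname{conv}\{\phi(S):S\in\mathfrak S\}\big\}.$$

Li et al. (2023) call these targets single-period feasible.

**Debts.** Let $y(t)$ be the click vector of customer $t$ and $Y(t)=\sum_{s\le t}y(s)$. The debt vector after $t$ customers is $d(t)=t\alpha-Y(t)$. Define the net debt $D(t)=\sum_i d_i(t)$ and the *shortfall* $D^+(t)=\sum_i d_i(t)^+$.

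A policy is *paced* if the next offer-set $S(t+1)$ contains only ads with $d_i(t)>0$. Under a paced policy, $d_i(t)>-1$ always, so $D\le D^+\le D+n$. The DWO policy displays a smallest maximizer of $d(t)^+\cdot\phi(S)$ over $\mathfrak S$. It is paced by Assumption 1.

### 3.2. Lag-Ranked Offer-Set Policy

The *lag* $d_i(t)/\alpha_i$ is the number of periods by which ad $i$ is behind schedule.

**Algorithm 1** (LRO policy). Set $d(0)=0$. For $t=0,1,\dots$:

1. List the ads with $d_i(t)>0$ in decreasing order of lag, breaking ties by index.
2. Scan the list, adding each ad whose addition keeps the offer-set feasible. Display the resulting set $S(t+1)$.
3. Observe $y(t+1)$ and set $d(t+1)=d(t)+\alpha-y(t+1)$.

**Definition 1.** LRO is *universal* for $(\phi,\mathfrak S)$ if $\mathbb E D^+(t)=o(t)$ for every $\alpha\in\mathcal A$.

## 4. Necessary and Sufficient Conditions

### 4.1. Limited Slots

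Call a vector of click values $\theta\ge0$ *normalized* if $\max_{S\in\mathfrak S}\theta\cdot\phi(S)=1$. Call $S$ *optimal for $\theta$* if it attains this maximum. For $\mathfrak S=\mathfrak S_K$, consider two indifference conditions.

- **(A)** For each ad $i$, there is a normalized $c_i=(c_{ik})_k$ for which every feasible set containing $i$ is optimal.
- **(B)** There is a normalized $w$ for which every set of size $K$ is optimal.

Condition (A) says that the clicks an ad loses to its companions can be converted into their clicks at fixed exchange rates. Condition (B) says that, at suitable exchange rates, all full pages are equally productive.

**Theorem 1.** (Necessary and Sufficient Condition) *Let Assumption 1 hold and $\mathfrak S=\mathfrak S_K$.*

*(i) If (A) and (B) hold, then for every $\alpha\in\mathcal A$ there is a constant $\mathcal C$ such that LRO satisfies $\mathbb E D^+(t)\le\mathcal C\sqrt t$ for all $t$.*

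*(ii) Otherwise, there is an $\alpha\in\mathcal A$ for which LRO satisfies $\liminf_t\mathbb E D^+(t)/t>0$.*

The policy never uses $c_i$ or $w$; only their existence matters. Part (i) includes targets on the boundary of $\mathcal A$, which is where optimal first-stage targets often lie.

### 4.2. Markov Chain Choice

A *Markov chain model* has first-choice probabilities $\lambda_i$ and a transition matrix $\rho\ge0$ with row sums below one. A customer starts at ad $i$ with probability $\lambda_i$. She clicks the current ad if it is displayed, and otherwise moves from $i$ to $k$ with probability $\rho_{ik}$. At each stage, she leaves with the remaining probability. Equivalently, $\phi(S)$ is determined by

$$\phi(S)+u=\lambda+\rho^\top u,\qquad u_i=0\ \ (i\in S),\qquad\phi_i(S)=0\ \ (i\notin S),\tag{1}$$

where $u\ge0$ counts expected visits to undisplayed ads.

**Theorem 2.** *Let Assumption 1 hold.*

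*(i) With unlimited slots ($K=n$), LRO is universal if and only if $\phi$ is a Markov chain model.*

*(ii) For a Markov chain model and any $K$, LRO is universal if and only if the equations $w\cdot\phi(S)=1$, $|S|=K$, have a solution $w\in\mathbb R^n$.*

Two examples show that slot limits matter. First, take two equally likely submarkets $\{1,2\}$ and $\{3,4\}$, each MNL with unit weights. This is a Markov chain model. However, $\phi(\{1,2\})+\phi(\{3,4\})=\frac16\mathbf 1$ and $\phi(\{1,3\})+\phi(\{2,4\})=\frac14\mathbf 1$. Hence LRO is universal with four slots but not with two.

Second, take the position-discount model $\phi_i(S)=a_i\delta^{|\{k\in S:k<i\}|}$, where $\delta>0$ and $1-\delta>a_1\ge\dots\ge a_n>0$. Condition (A) holds with $c_{ii}=1/a_i$, $c_{ik}=(1-\delta)/a_k$ for $k<i$, and $c_{ik}=0$ for $k>i$. Condition (B) holds with $w_k=(1-\delta)/[a_k(1-\delta^K)]$. Here LRO is universal for every $K$.

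### 4.3. Matroid Constraints

Platforms may also keep rival advertisers apart or cap the number of ads from each category. Call $\phi$ an *attraction model* if, for some $v>0$ and $\omega\ge0$,

$$\phi_i(S)=\frac{v_i}{1+\sum_{k\in S}\omega_kv_k},\qquad i\in S.\tag{2}$$

The case $\omega=\mathbf 1$ is MNL, and $\omega=0$ is independent demand. The case $0\le\omega\le\mathbf 1$ gives the generalized attraction model of Gallego et al. (2015).

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\phi$ is an attraction model, then for every matroid $\mathfrak S$ and every $\alpha\in\mathcal A$, LRO satisfies $\mathbb E D^+(t)=\mathcal O(\sqrt t)$.*

*(ii) If $\phi$ is not an attraction model, then LRO fails to be universal either without any constraint, or under a constraint that only forbids two particular ads from appearing together.*

## 5. Performance Analysis

### 5.1. Comparison With the DWO Policy

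One might expect LRO to pay for its ignorance with a larger shortfall. With unlimited slots and Markov chain choice, the opposite holds.

**Theorem 4.** (Sample-Path Optimality) *Consider a Markov chain model with $K=n$, any target $\alpha\ge0$, and any paced policy $\pi$. The two systems can be coupled so that, almost surely,*

$$\sum_iY_i^{\mathsf{LRO}}(t)\ \ge\ \sum_iY_i^{\pi}(t)\qquad\text{for all }t.$$

*If also Assumption 1 holds and $\alpha\in\mathcal A$, then LRO satisfies $\mathbb E D^+(t)\le\sqrt{2nt}+n$.*

The advantage over DWO is not bounded by any constant factor, even with two ads.

**Proposition 1.** *Let $K=n\ge2$, $v\ge1$, $\phi_i(S)=v/(1+v|S|)$ for $i\in S$, and $\alpha=\phi(\mathcal N)$. Then*

$$\mathbb E D^{\mathsf{LRO}}(t)\le\sqrt{t/v}+1\quad\text{for all }t,\qquad\liminf_{t\to\infty}\frac{\mathbb E D^{\mathsf{DWO}}(t)}{\sqrt{nt}}\ge\frac18.$$

The reason is that DWO withholds slightly indebted ads in order to equalize the debts. Each time it does so, it loses clicks that this target leaves no room to recover.

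### 5.2. Fairness-Adjusted Value

We now return to the full problem of Li et al. (2023). There are $m$ customer types with probabilities $p^j$, a horizon $\gamma T$, bids $b_i$, budgets $\gamma B_i$, and click-through requirements. The objective, the fairness-adjusted value, is a linear function of the per-customer click matrix plus a concave fairness term. Their first stage returns targets $\alpha^{j*}$ that are feasible for the models $p^j\phi^j$, meet the requirements, and satisfy $b_i\sum_j\alpha_i^{j*}\le B_i/T$. The value of these targets is an upper bound on the optimum (their Theorem 3).

**Corollary 1.** *Suppose the fairness term is Lipschitz, and each type satisfies the hypotheses of Theorem 1(i) or Theorem 3(i). Run LRO separately for each type with target $\alpha^{j*}$, and display nothing in the last $\lceil\max_i mb_iT/B_i\rceil$ periods. Then no budget is ever exceeded. The gap to the upper bound and the expected per-customer violation of each requirement are $\mathcal O(\gamma^{-1/2})$.*

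This matches the order of the DWO guarantee without any use of the choice model online.

### 5.3. Discussions

**Dispensing with the first stage.** Computing optimal targets generally requires the model. For max-min fairness among advertisers, with one customer type, even this can be avoided.

**Proposition 2.** *Let Assumption 1, (A), and (B) hold for $\mathfrak S_K$, and fix weights $\beta>0$. Among the ads with $Y_i/\beta_i<\min_kY_k/\beta_k+\sqrt T$, display the $K$ with the smallest $Y_i/\beta_i$, or all of them if there are fewer. Then $\mathbb E\min_iY_i(T)/\beta_i$ is within $\mathcal O(\sqrt T)$ of the best value attainable by any policy that knows $\phi$.*

**Pooling customer types.** A mixture of two MNL models need not be a Markov chain model (see, e.g., Akchen et al. 2026, Appendix G.3). By Theorem 2, LRO with one debt per ad can then miss feasible targets, whereas LRO with one debt per ad and type attains all feasible type-level targets.

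**Scope.** The negative results concern LRO. They do not rule out policies that learn the model, and DWO remains valid where LRO fails. The constants in Theorems 1 and 3 depend on the model and the target.

## 6. Conclusion

For regular single-click models, ranking ads by their lags attains every feasible target precisely under identifiable forms of substitution. These are Markov chain choice when slots are unlimited, two indifference conditions when slots are limited, and attraction models when all matroid constraints are allowed. In the first case, the rule also maximizes total clicks among paced policies. We leave open which fraction of the feasible region it attains when these conditions fail.

# Appendices

## A. Auxiliary Results

We write $\mathbb E_t$ for the expectation given the first $t$ periods and $\Delta X=X(t+1)-X(t)$. At time $t$, "displayed" refers to $S(t+1)$. The constant $\mathcal C$ may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

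Ads with zero target are never displayed, so we delete them and assume $\alpha>0$. If fewer than $K$ ads remain, we lower $K$ to their number, and (B) then follows from (A). Put $\underline\alpha=\min_i\alpha_i$ and $z_i(t)=Y_i(t)/\alpha_i$. An ad is in debt exactly when $z_i(t)<t$, and LRO scans the ads in increasing order of $z_i$.

**Lemma 1.** *Suppose (A) holds for $\mathfrak S_K$. Let $B\in\mathfrak S_K$ and $C_B=(c_{ik})_{i,k\in B}$.*

*(a) On subsets of $B$, $\phi$ is a Markov chain model. The matrix $C_B$ is invertible, and $c_i\cdot\phi(S)<1$ whenever $S\subseteq B$ and $i\in B\setminus S$.*

*(b) If $x\ge0$ is supported on $B$, then $\theta\cdot x\le(\max_ic_i\cdot x)\max_{S\subseteq B}\theta\cdot\phi(S)$ for every $\theta$.*

*(c) If $w$ is normalized and both $B$ and $S\subseteq B$ are optimal for $w$, then so is every set between them.*

**Proof.** Restrict all vectors to $B$. Following Blanchet et al. (2016), define $\lambda=\phi(B)$, $\rho_{ii}=0$, and

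$$\rho_{ik}=[\phi_k(B-i)-\phi_k(B)]/\lambda_i\qquad(k\ne i).$$

By Assumption 1, $\rho\ge0$ has row sums below one. Thus $R=I-\rho^\top$ has a nonnegative inverse, and its $i$th column is $[\phi(B)-\phi(B-i)]/\lambda_i$.

By (A), $\Sigma:=C_BR$ is diagonal and nonnegative. Since $C_B\lambda=\mathbf 1$, no row of $C_B$ vanishes, so $\Sigma$ has a positive diagonal and $C_B$ is invertible. For any $x$, put

$$u(x)=\Sigma^{-1}(\mathbf 1-C_Bx)=R^{-1}(\lambda-x),\qquad\text{so that}\qquad x+u(x)=\lambda+\rho^\top u(x).\tag{3}$$

For $x=\phi(S)$, the vector $u(x)$ is nonnegative and vanishes on $S$, which gives (1). By (3), $u_i(\phi(S))\ge\lambda_i>0$ for $i\in B\setminus S$. This proves (a).

For (b), note that $c_{ii}=1/\phi_i(\{i\})\ge1$, so $\{x\ge0:C_Bx\le\mathbf 1\}$ is a polytope. By (3), $x_i$ and $u_i(x)$ cannot both vanish on it. At a vertex, therefore, exactly one of them vanishes for each $i$. With $S=\{i:u_i(x)=0\}$, the invertibility of $C_S$ gives $x=\phi(S)$. Part (b) follows by scaling.

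For (c), write $w\cdot\phi(S)=1-(w^\top R)\,u(\phi(S))$. Here $w^\top R\ge0$ because $B$ is optimal, and $u(\phi(S))$ is positive exactly on $B\setminus S$. Hence $S$ is optimal if and only if $w^\top R$ vanishes on $B\setminus S$. $\square$

**Lemma 2.** *For $g>0$, let $\Phi_g(x)=\max_\mu\{\mu\cdot x-g\|\mu\|^2/2\}$ over probability vectors $\mu$, with maximizer $\mu(x)$. Then $\max_ax_a-g/2\le\Phi_g(x)\le\max_ax_a$. Moreover, $\mu_a(x)=0$ whenever $x_a\le\max_bx_b-g$, and*

$$\Phi_g(x+\xi)\le\Phi_g(x)+\mu(x)\cdot\xi+\|\xi\|^2/(2g).$$

**Proof.** The first claim follows from $\|\mu\|\le1$. The optimality conditions give $\mu_a=(x_a-\eta)^+/g$ for some $\eta$, and $\mu\le\mathbf 1$ forces $\eta\ge\max_bx_b-g$. Finally, strong concavity gives $\mu'\cdot x-g\|\mu'\|^2/2\le\Phi_g(x)-g\|\mu'-\mu(x)\|^2/2$. Add $\mu'\cdot\xi$ and maximize over $\mu'$. $\square$

Call $\alpha>0$ *maximal* if it lies in $\mathcal A$ and no larger multiple does. Every positive vector has a maximal multiple. A supporting hyperplane of $\mathcal A-\mathbb R^n_+$ shows that a maximal $\alpha$ has a normalized $\theta$ with $\theta\cdot\alpha=1$. Call a sequence of events $\mathcal G_t$ *frequent* if $\liminf_tt^{-1}\sum_{s<t}\mathbb P(\mathcal G_s)>0$.

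**Lemma 3.** *Run LRO under a matroid $\mathfrak S$ with a maximal target $\alpha$, and let $\theta$ be normalized with $\theta\cdot\alpha=1$.*

*(a) Suppose $\sum_{k\in U}\alpha_k\le\underline\phi/2$, and some ad of $U$ is displayed whenever some ad of $U$ is in debt. Then the events that no ad of $U$ is in debt are frequent.*

*(b) Fix $S\in\mathfrak S$ and $M\ge0$. Call time $t$ good if every $k\notin S$ satisfies one of the following:*

- *$d_k(t)\le M$;*
- *there is an $A\subseteq S$ with $A+k\notin\mathfrak S$ and $z_k(t)\ge\max_{i\in A}z_i(t)-M$.*

*If good times are frequent and $\liminf_t\mathbb E D^+(t)/t=0$, then $S$ is optimal for $\theta$.*

**Proof.** (a) Each period with an indebted ad in $U$ yields at least $\underline\phi$ expected clicks on $U$. The total number of such clicks by time $t$ is at most $t\underline\phi/2+n$. The expected number of these periods is thus at most $t/2+n/\underline\phi$.

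(b) From a good time, consider the following outcomes. First, $J_0=\lceil1/\underline\alpha\rceil$ customers click nothing, which puts every ad in debt. Next, as long as the offer-set contains an ad outside $S$, the customer clicks such an ad. Throughout this second phase, the ads of $S$ stay in debt and their values $z_i$ do not change.

Consider the first $J$ periods of the second phase. An ad of the first kind receives at most $M+1+\alpha_k(J_0+J)$ clicks, because its debt stays above $-1$. An ad of the second kind cannot be displayed once $z_k>\max_{i\in A}z_i$, because the ads selected before it then span $A$ and hence span $k$. It therefore receives at most $M+1$ clicks. Thus

$$J\le n(M+1)+(J_0+J)\sum_k\alpha_k .$$

Since $\sum_k\alpha_k<1$, the phase ends within a fixed number $J_1$ of periods. The offer-set is then contained in $S$. It is also a maximal feasible set of indebted ads, so it equals $S$.

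These outcomes have conditional probability at least $\underline\phi^{\,J_0+J_1}$, and each display of $S$ is credited to at most $J_0+J_1+1$ good times. Hence, for some $\epsilon>0$ and all large $t$, the expected number of displays of $S$ by time $t$ is at least $\epsilon t$. It follows that

$$\mathbb E[\theta\cdot d(t)]=\sum_{s\le t}\mathbb E[1-\theta\cdot\phi(S(s))]\ge\epsilon t\,[1-\theta\cdot\phi(S)].$$

The left side is at most $(\max_i\theta_i)\,\mathbb E D^+(t)$, so $\theta\cdot\phi(S)=1$. $\square$

## B. Proof of Statements

### Proof of Theorem 1(i) and Proposition 2

Both policies display up to $K$ ads with the smallest $z_i$ among those with $z_i<h(t)$, where $h$ is nondecreasing. For LRO, $h(t)=t$. For Proposition 2, let $\alpha=\sigma^*\beta$ be the maximal multiple of $\beta$. Then $h(t)=\min_kz_k(t)+W$ with $W=\sqrt T/\sigma^*$.

*Step 1. A virtual clock.* Let $z_{(K)}$ be the $K$th smallest $z_i$, and define

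$$\tau=\min\{h,z_{(K)}\},\qquad e=\tau\alpha-Y,\qquad L=t-\tau,\qquad G=\max_i c_i\cdot e^+.$$

The clock $\tau$ starts at zero, is nondecreasing, and has increments at most $1/\underline\alpha$. A displayed ad has $z_i\le\tau$, so $e\ge-\mathbf 1$ always. The set $H=\{i:e_i>0\}$ has at most $K-1$ elements, all of which are displayed. If fewer than $K$ ads are displayed, then $\tau=h$ and the offer-set equals $H$.

Let $q<1$ be the largest value below one taken by $\theta\cdot\phi(S)$, over $\theta\in\{c_1,\dots,c_n,w\}$ and $S\in\mathfrak S_K$. We claim that

$$c_i\cdot e^+\le qG\qquad\text{if }i\text{ is not displayed},\tag{4}$$

$$w\cdot e^+\le qG\qquad\text{if the offer-set is not optimal for }w.\tag{5}$$

In (4), $i\notin H$ and $H+i$ is feasible, so no subset of $H$ is optimal for $c_i$ by Lemma 1(a). In (5), the offer-set has fewer than $K$ ads and so equals $H$. Lemma 1(c), applied to a $K$-set containing $H$, shows that no subset of $H$ is optimal for $w$. Both claims now follow from Lemma 1(b).

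*Step 2. Potentials.* For $\theta\in\{c_1,\dots,c_n,w\}$, let

$$\psi_\theta=L+\theta\cdot e=t-\theta\cdot Y-(1-\theta\cdot\alpha)\tau .$$

Its increments are bounded independently of $W$. Since $\theta\cdot\alpha\le1$ and $\Delta\tau\ge0$, we have $\mathbb E_t\Delta\psi_\theta\le0$ whenever the offer-set is optimal for $\theta$.

Let $\kappa$ be the largest $\ell_1$-norm of these vectors $\theta$. Fix $g>0$ and set

$$\Gamma_1=\frac{g+\kappa}{1-q},\qquad\Gamma_2=\frac{g+\kappa+\Gamma_1}{1-q},\qquad x=(\psi_{c_1},\dots,\psi_{c_n},\ \psi_w+\Gamma_1,\ \Gamma_2).$$

Let $\Psi$ be the largest coordinate of $x$. Since $e\ge-\mathbf 1$,

$$\Psi+\kappa\ge\max\{L+G,\ L+\Gamma_1,\ \Gamma_2\}.\tag{6}$$

*Step 3. Every coordinate with positive drift is at most $\Psi-g$.* If $i$ is not displayed, (4) and (6) give

$$\psi_{c_i}\le L+qG=q(L+G)+(1-q)(L+\Gamma_1)-(g+\kappa)\le\Psi-g.$$

If the offer-set is not optimal for $w$, then $\tau=h$. For LRO this means $L=0$, so (5) and (6) give

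$$\psi_w+\Gamma_1\le qG+(1-q)\Gamma_2-(g+\kappa)\le\Psi-g.$$

For Proposition 2, it means $G\ge\underline\alpha W$, by considering the ad with the smallest $z_i$. Provided that $\underline\alpha W\ge\Gamma_2$,

$$\psi_w+\Gamma_1\le(L+G)-(1-q)\Gamma_2+\Gamma_1\le\Psi-g.$$

*Step 4. Conclusion.* Lemma 2 gives $\mathbb E_t\Delta\Phi_g(x)\le\mathcal C/g$. Therefore

$$\mathbb E\Psi(t)\le\Gamma_2+g/2+\mathcal Ct/g.$$

For LRO, $L\ge0$ and $d_i=\alpha_iL+e_i\le L+G\le\Psi+\kappa$. Taking $g=\sqrt t$ proves Theorem 1(i).

For Proposition 2, take $g=\epsilon\sqrt T$ with a small fixed $\epsilon$, so that $\Gamma_2\le\underline\alpha W$ for large $T$. Since $T-\min_iz_i(T)\le L+W\le\Psi+\kappa+W$, we obtain $\mathbb E\min_iY_i(T)/\beta_i\ge\sigma^*T-\mathcal C\sqrt T$. No policy exceeds $\sigma^*T$, because $\mathbb EY(T)/T\in\mathcal A$. $\square$

### Proof of Theorem 1(ii)

Suppose $\liminf_t\mathbb E D^+(t)/t=0$ for every feasible target. We derive (A) and (B). For $K=1$, both hold with the vector $(1/\phi_k(\{k\}))_k$, so assume $K\ge2$.

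*Step 1. Condition (A) holds.* Fix $i$. Let $\alpha$ be the maximal multiple of the vector with $i$th coordinate $1$ and all other coordinates $\underline\phi/(2n)$. The multiplier is below one. Since $K\ge2$, Lemma 3(a) applies to $U=\mathcal N-i$. The times at which no ad of $U$ is in debt are good for every feasible $S\ni i$. By Lemma 3(b), the supporting vector $\theta$ serves as $c_i$.

If $K=n$, then (B) holds with $w=c_1$. Assume from now on that $K<n$, and fix a set $Z$ of size $K+1$.

*Step 2. At most one $k\in Z$ has $c_k\cdot\phi(Z-k)=1$.* Suppose two ads $k$ and $l$ do. Choose a third ad $a\in Z$ and put $A=Z\setminus\{a,k,l\}$. By Lemma 1(a), the vectors supported on $Z$ with $c_i\cdot x=1$ for all $i\in A$ form a three-dimensional affine space.

On this space, both $1-c_k\cdot x$ and $1-c_l\cdot x$ vanish at $\phi(Z-a)$, $\phi(Z-k)$, and $\phi(Z-l)$. These points are not collinear, since each has a zero coordinate where the other two are positive. The two affine functions are therefore linearly dependent on the space. Yet, by Lemma 1(a), only the first vanishes at $\phi(A+k)$, and only the second vanishes at $\phi(A+l)$. This is a contradiction.

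We may thus choose $l\in Z$ such that $c_k\cdot\phi(Z-k)<1$ for all $k\in B:=Z-l$.

*Step 3. There is a maximal $\alpha$ with $c_i\cdot\alpha<1$ for $i\in B$ and $\alpha_i<\underline\phi$ for $i\notin B$.* For small $\epsilon\in(0,\underline\phi)$, let $x$ be supported on $Z$, with $x_l=\epsilon$ and $c_i\cdot x=1$ for $i\in B$. It is positive on $Z$, because it tends to $\phi(B)$ as $\epsilon\to0$.

We claim that $x\notin\mathcal A$. Otherwise, $x$ is dominated by a mixture of vectors $\phi(S)$, and by Assumption 1 we may take all these feasible sets $S$ inside $Z$. Each of them must be optimal for every $c_i$, $i\in B$. By Step 2 and Lemma 1(a), only $S=B$ qualifies. This contradicts $x_l>0$.

The largest feasible multiple of $x$ therefore has a multiplier $\sigma<1$. Give the ads outside $Z$ small positive coordinates, and let $\alpha$ be the maximal multiple of the resulting vector. Its multiplier is at most $\sigma$, so $\alpha$ has the required properties when the new coordinates are small enough.

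*Step 4. For this target, the lags are frequently close together.* Let $\mathbf 1_i$ be the $i$th unit vector and put $\tilde c_i=(1-\delta)c_i+\delta\mathbf 1_i/\underline\phi$. For small $\delta>0$, Step 3 gives $s:=\max_i\tilde c_i\cdot\alpha<1$. Also, $\tilde c_i\cdot\phi(S)\ge1$ for feasible $S\ni i$.

Use $\tau$, $e$, and $G$ from the previous proof, with $h(t)=t$. Inequality (4) requires only (A), with $q$ now defined from the $c_i$ alone. Put $x_i=\tilde c_i\cdot e$ and $\tilde\kappa=\max_i\|\tilde c_i\|_1$. An undisplayed ad has $x_i\le(1-\delta)qG$, whereas $\max_ix_i\ge(1-\delta)G-\tilde\kappa$. Hence the weights $\mu(x)$ in Lemma 2 are supported on displayed ads whenever

$$G>M:=\frac{g+\tilde\kappa}{(1-\delta)(1-q)}.$$

It follows that

$$\mathbb E_t\Delta\Phi_g(x)\le s\,\mathbb E_t\Delta\tau-\mathbb 1\{G>M\}+\mathcal C/g,$$

where $\mathcal C$ does not depend on $g$. We sum this inequality, using $\Phi_g(x(0))\le0$, $\Phi_g(x(t))\ge-\tilde\kappa-g/2$, and $\tau(t)\le t$:

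$$\sum_{r<t}\mathbb P(G(r)>M)\le(s+\mathcal C/g)\,t+\tilde\kappa+g/2.$$

For large $g$, the events $G\le M$ are therefore frequent. On these events $-1\le e_i\le M$, so all $z_i$ lie within $(M+1)/\underline\alpha$ of one another. Such times are good for every $K$-set $S$, taking $A=S$. By Lemma 3(b), the supporting vector of $\alpha$ serves as $w$. $\square$

### Proof of Theorem 2

(i) Universality implies (A) by Theorem 1, and Lemma 1(a) with $B=\mathcal N$ then gives a Markov chain model. Conversely, with $R=I-\rho^\top$, equation (1) reads $R^{-1}\phi(S)=R^{-1}\lambda-u$. Let $c_i$ be the $i$th row of $R^{-1}$ divided by $(R^{-1}\lambda)_i>0$. These vectors satisfy (A) for every $K$. For $K=n$, (B) holds with $w=c_1$.

(ii) By Theorem 1, it remains to show for $K<n$ that any solution $w$ is nonnegative and normalized. Fix $Z$ with $|Z|=K+1$. Use the proof of Lemma 1, with no slot limit, for $B=Z$. With $s=w\cdot\phi(Z)-1$, the $i$th entry of $w^\top R$ is $s/\lambda_i$. Hence

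$$w\cdot\phi(S)=1+s\Big(1-\sum_{i\in Z}\frac{u_i(\phi(S))}{\lambda_i}\Big),\qquad S\subseteq Z.$$

The sum is at least $|Z\setminus S|$. Taking $S=\emptyset$ gives $s>0$. Thus $w\cdot\phi(S)\le1$ for every proper subset $S$ of $Z$, and $w^\top=(w^\top R)R^{-1}\ge0$ on $Z$. Every ad and every feasible set lies in some such $Z$. $\square$

### Proof of Theorem 3

*Step 1. Part (i).* Write $\phi_i(S)=v_i\chi(S)$ for $i\in S$, where $\chi(S)=1-\omega\cdot\phi(S)>0$. Suppose $\alpha\le\sum_S\mu(S)\phi(S)$ for a distribution $\mu$ on $\mathfrak S$. Then

$$\chi_\alpha:=1-\omega\cdot\alpha\ge\sum_S\mu(S)\chi(S)>0.$$

Consequently, the vector $\nu_i=\alpha_i/(\chi_\alpha v_i)$ is dominated by a convex combination of indicator vectors of feasible sets. Define

$$\psi_i=\chi_\alpha d_i/\alpha_i+\omega\cdot d,\qquad\bar h(t)=\max_{s\le t}\omega\cdot d(s),\qquad f_i=(\psi_i-\bar h)^+,\qquad V=\sum_i\nu_if_i^2.$$

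If $S$ is displayed, direct calculation gives $\mathbb E_t\Delta\psi_i=\chi(S)\,[1-\mathbb 1\{i\in S\}/\nu_i]$.

The weight $f_i$ is a common nondecreasing function of the lag, and it vanishes for ads not in debt. The greedy algorithm finds a maximum-weight independent set of a matroid (Edmonds 1971). Hence LRO satisfies $\sum_{i\in S}f_i\ge\sum_i\nu_if_i$. Since $\bar h$ is nondecreasing, $f_i(t+1)^2\le(f_i(t)+\Delta\psi_i)^2$. Therefore

$$\mathbb E_t\Delta V\le2\chi(S)\Big(\sum_i\nu_if_i-\sum_{i\in S}f_i\Big)+\mathcal C\le\mathcal C.$$

Optional stopping gives $\mathbb P(\max_{s\le t}V(s)\ge r^2)\le\mathcal Ct/r^2$. Integrating over $r$ yields $\mathbb E\max_{s\le t}f_i(s)=\mathcal O(\sqrt t)$.

At a time $s\le t$ that attains $\bar h(t)$, we have $f_i(s)=\chi_\alpha d_i(s)^+/\alpha_i$. Thus $\chi_\alpha\bar h(t)\le\sum_i\omega_i\alpha_if_i(s)$, and $\mathbb E\bar h(t)=\mathcal O(\sqrt t)$. Finally, $d\ge-\mathbf 1$ gives $\chi_\alpha d_i/\alpha_i\le f_i+\bar h+\sum_k\omega_k$, which proves (i).

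*Step 2. Part (ii).* Suppose LRO is universal without constraints and under each pairwise exclusion. The case $n=1$ is trivial. For $n\ge2$, Theorem 1 supplies vectors $c_i$ satisfying (A) with $K=n$.

Take distinct ads $i,k,l$, and forbid $i$ and $k$ from appearing together. In the system of these three ads, let $\alpha$ be the maximal multiple of $(1,1,\underline\phi/2)$. Extended by zeros, it is a feasible target. Since $\alpha_i=\alpha_k$, LRO keeps $|Y_i-Y_k|\le1$.

By Lemma 3(a), ad $l$ is frequently not in debt. Those times are good for each of $\{i\}$, $\{k\}$, $\{i,l\}$, and $\{k,l\}$, with $M=1/\alpha_i$. By Lemma 3(b), all four sets are optimal for one vector $\theta$. The vectors $\phi(\{i\})$ and $\phi(\{i,l\})$ are linearly independent, so $\theta$ agrees with $c_i$ on the coordinates $i$ and $l$. The same holds with $k$ in place of $i$, and hence $c_{il}=\theta_l=c_{kl}$.

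Thus $c_{il}$ has a common value $\omega_l\ge0$ for all $i\ne l$. Lemma 1(a) gives $c_{ll}>\omega_l$, so we may put $v_l=1/(c_{ll}-\omega_l)$. Condition (A) now reads $\phi_i(S)/v_i+\omega\cdot\phi(S)=1$ for $i\in S$. Solving these equations gives (2). $\square$

### Proof of Theorem 4

*Step 1. The coupling.* Draw each customer's first state in advance, with state $0$ denoting departure. For each ad $k$, also draw an infinite list of independent successors with law $\rho_{k\cdot}$, again including $0$. Whenever a customer passes through an undisplayed ad, she uses the next unused entry of its list. Unused entries are independent of the past, so every policy has the correct law. Both systems use the same draws.

Let $U_k(t)$ be the number of entries of list $k$ used by the first $t$ customers. For a vector $U$, let $N_i(t,U)$ count the occurrences of $i$ among the first $t$ initial states and the first $U_k$ entries of each list $k$. This count is nondecreasing in $U$. Under any policy,

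$$N_i(t,U(t))=Y_i(t)+U_i(t)\quad(i\in\mathcal N),\qquad N_0(t,U(t))=t-\sum_iY_i(t).\tag{7}$$

*Step 2. We have $U^{\mathsf{LRO}}(t)\le U^\pi(t)$ for all $t$.* Suppose this first fails at $t$. Consider the first move of customer $t$ under LRO that would take a counter above $U^\pi(t)$, say from ad $i$. Just before that move, the counters satisfy $U\le U^\pi(t)$ and $U_i=U_i^\pi(t)$.

Ad $i$ is not displayed by LRO, so $Y_i^{\mathsf{LRO}}(t-1)\ge\lceil(t-1)\alpha_i\rceil$. Since $\pi$ is paced, $Y_i^\pi(t)\le\lceil(t-1)\alpha_i\rceil$. Counting the current visit,

$$N_i(t,U)=Y_i^{\mathsf{LRO}}(t-1)+U_i+1>Y_i^\pi(t)+U_i^\pi(t)=N_i(t,U^\pi(t)).$$

This contradicts the monotonicity of $N_i$. The second identity in (7) now gives the comparison of total clicks.

*Step 3. The bound.* We use the drift argument of Li et al. (2023). For $\alpha\in\mathcal A$, DWO satisfies $d^+\cdot\phi(S)\ge d^+\cdot\alpha$. Also $\|\alpha-y\|^2\le2$. The inequality $\|d(t+1)^+\|^2\le\|d(t)^++\alpha-y(t+1)\|^2$ then yields $\mathbb E\|d(t)^+\|^2\le2t$, and so

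$$\mathbb E D^{\mathsf{DWO}}(t)\le\sqrt{2nt}.\tag{8}$$

Step 2 transfers this bound to LRO, and $D^+\le D+n$. $\square$

### Proof of Proposition 1

Put $a=v/(1+nv)$ and $a_0=1/(1+nv)$, so that $\alpha=a\mathbf 1$. Let $y_0$ indicate that there is no click. Then $\Delta D=y_0-a_0$ and $\|\Delta d\|^2\le1-a$.

*Step 1. LRO.* Let $Q=\|d\|^2+vD^2$. If $S$ is displayed, then

$$\mathbb E_t[\Delta d_i+v\Delta D]=v\phi_0(S)\,\mathbb 1\{i\notin S\}.$$

Undisplayed ads have $d_i\le0$, so the first-order part of $\mathbb E_t\Delta Q$ is nonpositive. Moreover,

$$\mathbb E\sum_{s\le t}(y_0(s)-a_0)^2=a_0(1-a_0)t+(1-2a_0)\mathbb E D(t).$$

Since $va_0=a$, we obtain $v(\mathbb E D(t))^2\le\mathbb EQ(t)\le t+v|\mathbb E D(t)|$. This gives the first bound.

*Step 2. DWO keeps the debts nearly equal.* Let $x_k=aD-d_k$, and let $S$ be the set displayed by DWO. For $k\in S$, the value $d^+\cdot\phi(S)$ is a strict convex combination of $d_k$ and $d^+\cdot\phi(S-k)$. Since $S$ is a smallest maximizer, $d_k>d^+\cdot\phi(S)\ge aD$.

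Ad $k$ is therefore displayed only when $x_k<0$. In that case $\Delta x_k\le1$, and when $k$ is not displayed, $\Delta x_k<0$. Hence $x_k\le1$ always. Now $d=(aD-1)\mathbf 1+(\mathbf 1-x)$, where the last vector is nonnegative with sum $n+a_0D$. Using $D>-n$, we get

$$\|d\|\le(\sqrt n\,a+a_0)D+\mathcal C,\qquad\sqrt n\,a+a_0\le\frac{\sqrt n+1}{n+1}\le\frac5{4\sqrt n}.\tag{9}$$

*Step 3. The norm of the debt grows like $\sqrt t$.* Because $v\sum_kx_k=-aD$,

$$0\le d\cdot(\phi(S)-\alpha)=\frac{v\sum_{k\notin S}x_k}{1+v|S|}\le nv\,\mathbb 1\{S\ne\mathcal N\}.$$

The drift $\mathbb E_t\Delta D=\phi_0(S)-a_0$ is zero for $S=\mathcal N$ and bounded away from zero otherwise. By (8), the expected number of periods with $S\ne\mathcal N$ is thus $\mathcal O(\sqrt t)$. It follows that

$$\mathbb E\|d(t)\|^2=na(1-a)\,t+\mathcal O(\sqrt t),\qquad na(1-a)\ge4/9.$$

We also have $\mathbb E_t\Delta\|d\|^2\le1$ and $|\Delta\|d\|^2|\le2\|d\|+1$. Hence $\mathbb E_t\Delta\|d\|^4\le6\|d\|^2+4\|d\|+1$, and $\mathbb E\|d(t)\|^4\le(3+o(1))t^2$. By Hölder's inequality,

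$$\mathbb E\|d(t)\|\ge\frac{(\mathbb E\|d(t)\|^2)^{3/2}}{(\mathbb E\|d(t)\|^4)^{1/2}}\ge\Big(\frac{8}{27\sqrt3}-o(1)\Big)\sqrt t.$$

Combining this with (9) completes the proof, since $\frac45\cdot\frac8{27\sqrt3}>\frac18$. $\square$

### Proof of Corollary 1

For type $j$, treat arrivals of other types as periods without a click. This gives the single-type model $p^j\phi^j$. Scaling by $p^j$ preserves Assumption 1, conditions (A) and (B), and the form (2).

Pacing bounds the spending of ad $i$ through period $t$ by $tB_i/T+mb_i$. This is at most $\gamma B_i$ up to the stopping period. By Theorem 1(i) or Theorem 3(i), together with $d>-\mathbf 1$, the per-customer click matrix has expected $\ell_1$-distance $\mathcal O(\gamma^{-1/2})$ from $\alpha^*$. The omitted periods add $\mathcal O(\gamma^{-1})$. The claims follow because the objective and the requirements are Lipschitz in that matrix. $\square$
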